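# Scale-Free Regulated State Synchronization in Presence of Input Delays: When a Network Tolerates as Much as One Agent, and When It Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the input delays that a network of identical non-introspective linear agents can tolerate with those that one isolated agent can tolerate. The agents are detectable, may be exponentially unstable, carry distinct labels, and update their commands on a common clock. The delays belong to an arbitrary bounded shift-invariant class. With exact measurements, we prove that one nonlinear protocol achieves regulated state synchronization on every rooted directed graph, uniformly in the delays, if and only if state feedback uniformly stabilizes a single agent. The protocol uses relative outputs only. For order-preserving delays, the equivalence persists under measurement noise below a positive, possibly shrinking, bound. For general delays with noise it fails. A scalar agent with a large pole $p$, in units of the sampling rate, tolerates delays below $e^{-p}/(2p)$, whereas the best scale-free tolerance lies between $\exp(-11p^2e^p)$ and $\exp(-e^p/(200p))$.

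## 1 Introduction

In the synchronization problem for multi-agent systems (MAS), agents must reach a common trajectory from measurements taken relative to their neighbors. When commands reach the actuators late, the central question is how much delay can be tolerated.

For single integrators under a static protocol, the answer depends on the largest Laplacian eigenvalue [2]. Low-gain designs treat higher-order agents with no poles in the open right half plane [3], [4]. For exponentially unstable agents, delay margins have been obtained in terms of the agent poles and the Laplacian spectrum [5].

Liu, Nojavanzadeh, Saberi, Saberi and Stoorvogel [1] gave a scale-free design, meaning that neither the protocol nor its delay bound depends on the network. Their agents have all poles in the closed left half plane. Their delays are constant and smaller than $\pi/(2\omega_{\max})$, where $\omega_{\max}$ is the largest frequency of an imaginary-axis pole. Their protocol exchanges internal variables between neighbors, and it feeds back each agent's own delayed input. For introspective agents, arbitrarily large constant delays are treated in [6].

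Much more is known for a single plant. Linear time-invariant control has a finite delay margin for exponentially unstable plants [7], and periodic control can handle any prescribed range of constant delays [8]. Time-varying delays are treated, for example, in [9], [10].

In this paper, we ask whether the network costs anything at all. We obtain the following answers for deterministic protocols with a common sampling clock.

- With exact measurements, the scale-free tolerance of detectable agents equals the state-feedback tolerance of one agent, for every bounded shift-invariant class of delays. No additional information exchange, measurement of the delayed input, or restriction on the poles is needed. Agent labels are needed only to make convergence uniform in the delays.
- For order-preserving delays, the same equivalence holds between noise-tolerant designs. In particular, with a non-pathological sampling period, all stabilizable and detectable agents can be synchronized under unknown nonuniform constant delays with any prescribed bound.
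- If delays can reorder commands arbitrarily often and measurements carry any noise, the tolerance of scalar unstable agents drops from exponentially small in the pole to doubly exponentially small. We prove both bounds. The obstruction holds even for protocols that know the graph and exchange arbitrary messages once per period. Measuring the delayed input, as in [1], removes it.

Our protocols establish what is achievable and are not practical designs. They need increasing precision, and we claim no convergence rate.

Several ingredients have precedents. Signalling through the plant goes back to [11], [12]. We also use the ideas of uniquely decodable signatures [13], inversion of systems with finite input alphabets [14], and quotients of anonymous networks [15]. The impossibility proof combines a locality argument [16], locally tree-like random graphs [17], and multiplicative actuation uncertainty as studied in [18]. The corresponding protocol uses the majority colourings of [19], [20].

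### Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\|\cdot\|_\infty$ for the maximum norm and its induced norm. A family of signals *decays uniformly* if their norms are all dominated by one bounded function of $t$ that tends to zero.

A weighted graph has weights $a_{ij}\ge0$ with $a_{ii}=0$. If $a_{ij}>0$, there is an edge from $j$ to $i$, and $j$ is an *in-neighbor* of $i$. The *ancestors* of $i$ are $i$ itself and all nodes with a path to $i$. The Laplacian $L$ has off-diagonal entries $-a_{ij}$ and zero row sums.

## 2 Problem formulation

Consider $N$ agents and an exosystem,
$$
\dot x_i(t)=Ax_i(t)+Bu_i(t-\tau_i(t)),\quad y_i=Cx_i,\qquad \dot x_r=Ax_r,\quad y_r=Cx_r, \tag{1}
$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. Put $\tilde x_i=x_i-x_r$.

Commands are held between ticks of a common clock, whose period is our unit of time. Thus $u_i(t)=u_i[\lfloor t\rfloor]$, with $u_i[l]=0$ for $l<0$. Each agent knows its own label $i$. Labels are distinct positive integers and need not be consecutive.

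Let $\iota_i=1$ if $i$ belongs to the root set $\mathcal C$, and $\iota_i=0$ otherwise. Agent $i$ measures only
$$
\bar\zeta_i=\sum_j a_{ij}(y_i-y_j)+\iota_i(y_i-y_r)=\sum_j\bar\ell_{ij}C\tilde x_j, \tag{2}
$$
where $\bar L=[\bar\ell_{ij}]=L+\operatorname{diag}\{\iota_i\}$ is the expanded Laplacian.

**Definition 1.** A graph with root set $\mathcal C$ is *rooted* if every node has an ancestor in $\mathcal C$.

It is standard that a graph is rooted exactly when $\bar L$ is invertible. In that case $\bar\ell_{ii}>0$ for all $i$.

**Definition 2.** A *delay class* $\mathcal D$ is a nonempty set of measurable functions $\tau:[0,\infty)\to[0,\bar\tau]$ that is closed under $\tau\mapsto\tau(\cdot+1)$. It is *order-preserving* if $t-\tau(t)$ is nondecreasing for every $\tau\in\mathcal D$.

Constant delays and delays with $\dot\tau\le1$ are order-preserving.

**Definition 3.** The pair $(A,B)$ is *$\mathcal D$-stabilizable* if there is a causal state feedback $u[l]=F_l(x|_{[0,l]})$ for $\dot x=Ax+Bu(t-\tau(t))$ such that, for each $x(0)$, the signals $(x,u)$ decay uniformly over $\tau\in\mathcal D$.

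It is *robustly $\mathcal D$-stabilizable* if there is also a continuous $\eta_0(t)>0$ such that this remains true when $F_l$ receives $x+\nu$, uniformly over measurable noises with $\|\nu(t)\|\le\eta_0(t)$.

**Problem 1.** Using only $(A,B,C)$ and $\mathcal D$, find a protocol
$$
u_i[l]=F_{i,l}\big((\bar\zeta_i+\nu_i)|_{[0,l]}\big) \tag{3}
$$
such that, for every $N$, every rooted graph and every initial state, all $(\tilde x_i,u_i)$ decay uniformly over the choices $\tau_i\in\mathcal D$.

In the *exact* problem, $\nu_i=0$. In the *robust* problem, there must be a continuous $\eta(t)>0$, independent of the graph and the initial state, such that the decay is also uniform over measurable noises with $\|\nu_i(t)\|\le\eta(t)$.

**Remark 1.** The hold costs no margin for the class of all measurable delays in an interval. A hold of period $\Delta$ adds a delay between $0$ and $\Delta$. Hence any causal continuous-time state feedback that handles $[\underline\tau,\bar\tau]$ still handles $[\underline\tau,\bar\tau-\Delta]$ after sampling, and $\Delta$ can be taken arbitrarily small.

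## 3 Protocol Design

The protocol works in epochs. In each epoch, the agents first use very small inputs to determine their own tracking errors. They then run the single-agent controller simultaneously. Their commands carry signatures, which let each agent recognize its own active command inside its relative measurement.

### 3.1 Full-state coupling

Let $C=I$, and fix a controller $F$ as in Definition 3. In the exact case put $\eta_0=0$. If $B=0$, then $A$ is Hurwitz and zero input solves the problem. Otherwise, fix a unit vector $u^\circ$ with $b=Bu^\circ\ne0$, and an integer $D\ge\max\{1,\bar\tau\}$.

Run $F$ from the $n$ standard basis vectors, and collect the states and inputs as the columns of matrices $X$ and $U$. There is a nonincreasing function $\gamma(t)\to0$ such that
$$
\|X(t)\|+\|U(t)\|\le\gamma(t) \tag{4}
$$
for all permitted delays and noises.

With $z_i=\sum_j\bar\ell_{ij}\tilde x_j$, we have
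$$
\dot z_i=Az_i+w_i,\qquad \bar\zeta_i=Cz_i,\qquad w_i(t)=\sum_j\bar\ell_{ij}Bu_j(t-\tau_j(t)). \tag{5}
$$

Epoch $k$ occupies $[t_k,t_{k+1}]$, with $t_1=0$, and starts with no nonzero command pending. It is designed for a state bound $R$ and a target accuracy $\varepsilon$. Its other parameters are an integer horizon $T$, an amplitude $\sigma$, a rounding mesh, a bound $M$ and a noise level $\eta_k$. They are chosen in Lemma 2.

**Receiver.** At each tick $l$, agent $i$ selects an initial value $\hat z_i$ and an input $\hat w_i$ for (5) that reproduce its measurement on $[t_k,l]$ within $\eta_k$. The input $\hat w_i$ must vanish in the first period of the epoch. In the exact case, $\eta_k=0$ and $\hat w_i$ must take finitely many values. In the robust case, $\hat z_i$ and $\hat w_i$ must be bounded by $M$, and $\hat w_i$ must be piecewise constant with at most $M$ jumps. The agent keeps its first $\hat z_i$, and at each tick it keeps $\hat w_i$ on the period just ended.

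**Transmitter.** A *slot* consists of $D+1$ periods. Agent $j$ *sends* $s\in[0,\sigma]$ by holding $su^\circ$ for a slot while all other agents hold zero. Whatever the delays are,
$$
w_i=\bar\ell_{ij}\,s\,b\qquad\text{throughout the last period of the slot.} \tag{6}
$$
Messages from a finite set are represented by distinct values of $s$.

The epoch has five stages. Agents with labels above $k$ stay silent.

**Stage 1 (one period).** All commands are zero.

**Stage 2 ($k$ slots).** Agents $1,\dots,k$ send $\sigma$ in turn. Using (6) and the mean of $\hat w_i$ over the last period of each slot, agent $i$ forms estimates $\hat\ell_{ij}$. Estimates of modulus below $1/(2k)$ are set to zero.

**Stage 3 ($k^2$ slots).** The *record* of agent $j$ consists of its label and of $(\hat\ell_{j1},\dots,\hat\ell_{jk},\hat z_j)$, rounded to a finite grid that contains zero. In each of $k$ rounds, the agents send in turn all the records they hold.

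Agent $i$ then solves the equations $z_j(t_k)=\sum_{j'}\bar\ell_{jj'}\tilde x_{j'}(t_k)$ with the recorded data, for those $j$ whose records it holds. Let $\check x_i$ be its own component of the solution, projected onto the ball of radius $R$. Put
$$
S_k=1+(k^2+2k)(D+1)+D,\qquad s_k=t_k+S_k,\qquad \hat x_i=e^{AS_k}\check x_i .
$$

**Stage 4 ($k$ slots).** For $-D\le l<T$, fix a finite $\sigma$-net $\mathcal U_l\subset\mathbb R^m$ of the ball of radius $\gamma(0)e^{\|A\|S_k}R$, in such a way that the sets $B\mathcal U_l$ are pairwise disjoint. Small translates of one $\sigma/2$-net along $u^\circ$ achieve this. Define
$$
\mathcal W=\bigcup_lB\mathcal U_l,\qquad \mathcal Z=\mathcal W-\mathcal W,\qquad Q=|\mathcal Z|^k .
$$
Let $d_-$ and $d_+$ be the smallest nonzero norm and the largest norm in $\mathcal Z$. Choose $\delta_1>0$ with $Q\delta_1\|u\|\le\sigma$ on all the nets, and put
$$
\delta_{j+1}=\frac{d_-}{16k^3Qd_+}\,\delta_j .
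$$
In slot $i$, agent $i$ chooses and sends an integer $q_i\in\{0,\dots,Q\}$. This defines its *signature* $\theta_i=1+q_i\delta_i$. The choice must satisfy
$$
\Big\|\sum_j\hat\ell_{ij}\theta_jd_j\Big\|\ge\frac{\delta_id_-}{4k}\qquad\text{for all }d_1,\dots,d_k\in\mathcal Z\text{ with }d_i\ne0. \tag{7}
$$
Here the signatures with $j<i$ are those already received, and those with $j>i$ are provisionally set to $1$.

**Stage 5 ($T+2D$ periods).** Measure time from $s_k$, so that the stage starts at time $-D$. Let $\kappa_i(t)$ be the index of the command of agent $i$ that is active at time $t$.

For $t\in[0,T)$, the agent minimizes
$$
\Big\|\hat w_i(t)-\sum_j\hat\ell_{ij}\theta_j\beta_j\Big\|
$$
over $\beta_j\in\mathcal W$, with $\beta_i\in\bigcup_{l\le t}B\mathcal U_l$ and a fixed rule for ties. It defines $\hat\kappa_i(t)$ by $\beta_i\in B\mathcal U_{\hat\kappa_i(t)}$. It then simulates
$$
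\dot{\hat X}=A\hat X+BU[\hat\kappa_i(t)],\qquad \hat X(0)=I, \tag{8}
$$
where $U[l]=0$ for $l<0$, and the columns of $U[l]$ for $l\ge0$ are produced by $F$ from the columns of $\hat X|_{[0,l]}$.

For $-D\le l<T$, its command is $\theta_i$ times the point of $\mathcal U_l$ nearest to $U[l]\hat x_i$. Its last $D$ commands are zero.

If an operation is undefined, which can happen in early epochs, the agent substitutes a fixed default value of the required type. Consequently, the commands of an epoch always lie in a finite set known in advance.

**Theorem 1.** *Consider the MAS (1), (2) with $C=I$ and a delay class $\mathcal D$.*

1. *The exact Problem 1 is solvable if and only if $(A,B)$ is $\mathcal D$-stabilizable.*
2. *If $\mathcal D$ is order-preserving, the robust Problem 1 is solvable if and only if $(A,B)$ is robustly $\mathcal D$-stabilizable.*
3. *For arbitrary $\mathcal D$, robust $\mathcal D$-stabilizability suffices for the robust problem if each agent also measures $u_i(t-\tau_i(t))$, with noise subject to the same bound $\eta$.*

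The proof uses two lemmas.

**Lemma 1.** *Let $(C,A)$ be observable and $T'\ge1$. Let $\dot z=Az+w$ on $[0,T']$, with $w=0$ on $[0,1)$.*

1. *If $w$ is measurable and takes finitely many values, and $Cz\equiv0$, then $z(0)=0$ and $w=0$ almost everywhere.*
2. *For all $M,\rho>0$ there is $\eta>0$ with the following property. If $z(0)$ and $w$ are bounded by $M$, $w$ is piecewise constant with at most $M$ jumps, and $\|Cz(t)\|\le\eta$ on $[0,T']$, then $\|z(0)\|+\int_0^{T'}\|w\|\le\rho$.*

*Proof.* Observability on $[0,1)$ gives $z(0)=0$. Suppose that $CA^qz\equiv0$. Differentiation gives $CA^{q+1}z=-CA^qw$ almost everywhere. A continuous function that lies almost everywhere in a finite set is constant, so $CA^{q+1}z\equiv CA^{q+1}z(0)=0$. Induction and observability give $z\equiv0$, which proves part 1.

The pairs $(z(0),w)$ that obey the bounds involving $M$ form a compact subset of $\mathbb R^n\times L^1$, since they are continuously parametrized by their values and jump times. On the closed subset where $\|z(0)\|+\int\|w\|\ge\rho$, the continuous function $\max_t\|Cz(t)\|$ is positive by part 1. Take $\eta$ below its minimum. ∎

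Call epoch $k$ *admissible* if the labels are distinct and at most $k$, the nonzero entries of $\bar L$ have modulus in $[1/k,k]$, and $\|\tilde x_i(t_k)\|\le R$ for all $i$.

**Lemma 2.** *Assume the single-agent condition in part 1 or part 2 of Theorem 1. For any $k,R,\varepsilon$, the parameters can be chosen independently of the graph, with $\eta_k>0$ in the robust case, so that in every admissible epoch with noise at most $\eta_k$,*
$$
\|\tilde x_i(t_{k+1})\|\le\varepsilon,\qquad
\|\tilde x_i(t)\|+\|u_i(t)\|\le c_1e^{\|A\|S_k}\max_j\|\tilde x_j(t_k)\|+\varepsilon \tag{9}
$$
*for $t\in[t_k,t_{k+1}]$. The constant $c_1$ does not depend on $k,R,\varepsilon$.*

*Proof.* The proof has five steps.

**Step 1: order of the choices.** Put $c_0=e^{\|A\|D}(1+D\|B\|)$, and choose $T>D$ so that
$$
c_0\gamma(T-D)e^{\|A\|S_k}R\le\varepsilon/2. \tag{10}
$$
The amplitude $\sigma$ is chosen next. Step 5 shows that its required size depends only on quantities already fixed.

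We then fix the nets, the $\delta_j$ and the rounding mesh. These determine the finite sets of messages and commands. In the order-preserving case, each $w_i$ has at most $k(t_{k+1}-t_k+D)$ jumps. We can therefore choose $M$ so that the true pair $(z_i(t_k),w_i)$ is always available to the receiver.

Finally, we choose an accuracy $\rho>0$ small enough for Steps 2 and 4. Apply Lemma 1, with $2M$, to the difference between the selected pair and the true pair, on each of the finitely many horizons. This gives $\eta_k>0$ for which $\hat z_i$ has error at most $\rho$, and $\hat w_i$ has $L^1$ error at most $\rho$ on each period. In the exact case both errors vanish, and we put $\rho=0$.

**Step 2: the initial state.** By (6), $|\hat\ell_{ij}-\bar\ell_{ij}|\le\rho/(\sigma\|b\|)$ when $\rho$ is small. Thus the zero pattern of each row is found correctly, the nonzero estimates have modulus in $[1/(2k),2k]$, and all messages from in-neighbors are decoded correctly.

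After Stage 3, agent $i$ holds exactly the records of its ancestors. Their equations involve no other agents. The coefficient matrix is the expanded Laplacian of a rooted graph with at most $k$ nodes, whose nonzero entries have modulus in $[1/k,k]$. For each size, these matrices form a compact set of invertible matrices. A sufficiently fine mesh and small $\rho$ therefore give
$$
\|\check x_i-\tilde x_i(t_k)\|\le\sigma. \tag{11}
$$

**Step 3: the signatures.** Fix a tuple $(d_j)$ with $d_i\ne0$. The vectors in (7) for different values of $q_i$ are at least $\delta_id_-/(2k)$ apart, so at most one value violates (7). There are at most $Q$ tuples and $Q+1$ values. Hence a valid $q_i$ exists.

The later choices of $\theta_j$, $j>i$, change the vector by at most $2k^2Q\delta_{i+1}d_+=\delta_id_-/(8k)$. With the final signatures, the left side of (7) is therefore at least
$$
g_0=\delta_kd_-/(8k).
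$$

**Step 4: the active command.** On $[0,T)$, we have $w_i(t)=\sum_j\bar\ell_{ij}\theta_j\beta_j(t)$ with $\beta_j(t)\in B\mathcal U_{\kappa_j(t)}$. For small $\rho$, replacing $\bar\ell_{ij}$ by $\hat\ell_{ij}$ changes this sum by at most $g_0/4$.

If $\hat\kappa_i(t)\ne\kappa_i(t)$, Step 3 shows that the modified sum is at distance at least $g_0/2$ from $\hat w_i(t)$. Then $\|\hat w_i(t)-w_i(t)\|\ge g_0/4$. The set of such times has measure at most $4T\rho/g_0$.

Let $X$ solve (8) with $\kappa_i$ in place of $\hat\kappa_i$ and with the same $U$. The columns of $X$ are runs of $F$ with delay $\tau_i(s_k+\cdot)\in\mathcal D$ and measurement noise $\hat X-X$. Suppose this noise is within $\eta_0$ on $[0,l]$. By causality and (4), $\|U[l']\|\le\gamma(0)$ for $l'\le l$. Hence, on $[0,l+1]$,
$$
\|\hat X-X\|\le 2\gamma(0)\|B\|e^{\|A\|T}\cdot4T\rho/g_0\le\min_{[0,T]}\eta_0
$$
for small $\rho$. By induction, (4) holds on $[0,T]$.

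**Step 5: the state.** Every command before Stage 5 has norm at most $\sigma$. For $-D\le l<T$, the command differs from $U[l]\hat x_i$ by at most $2\sigma$. By (11) and linearity,
$$
\begin{aligned}
\tilde x_i(t)&=e^{A(t-t_k)}\tilde x_i(t_k)+O(\sigma), && t_k\le t\le s_k,\\
\tilde x_i(s_k+t)&=X(t)\hat x_i+O(\sigma), && 0\le t\le T.
\end{aligned}
$$
During the last $D$ periods, $\|\tilde x_i\|\le c_0\gamma(T-D)\|\hat x_i\|+O(\sigma)$. The implied constants depend only on $A,B,\gamma,D,k,T$. Moreover,
$$
\|\hat x_i\|\le e^{\|A\|S_k}\min\{R,\|\tilde x_i(t_k)\|+\sigma\}.
$$
For small $\sigma$, (4) and (10) now give (9) with $c_1=c_0\gamma(0)$. ∎

*Proof of Theorem 1.* Necessity in parts 1 and 2 follows from the network with $N=1$ and $x_r=0$.

For sufficiency, design the epochs recursively. Let $\bar u_k$ bound all commands that can occur before $t_k$, and take
$$
R_k=e^{\|A\|t_k}\big(k+t_k\|B\|\bar u_k\big),\qquad \varepsilon_k=2^{-k}e^{-\|A\|S_{k+1}}. \tag{12}
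$$
This is not circular, because $S_{k+1}$ does not depend on any accuracy parameter.

Fix a rooted graph and an initial state. By variation of constants, $\|\tilde x_i(t_k)\|\le R_k$ whenever $k\ge\|\tilde x_i(0)\|$. Thus all epochs from some $k_0$ onwards are admissible, and $k_0$ does not depend on the delays or noises. For $k>k_0$, (9) gives
$$
\|\tilde x_i(t)\|+\|u_i(t)\|\le c_12^{-(k-1)}+2^{-k}\qquad\text{on }[t_k,t_{k+1}].
$$
The finitely many earlier epochs have uniformly bounded commands and states. This proves parts 1 and 2.

For part 3, we replace the receiver. The value $z_i(t_k)$ is measured directly. Stages 2 and 3 need only integrals of $w_i$, and
$$
\int_{t'}^{t''}w_i=z_i(t'')-z_i(t')-A\int_{t'}^{t''}z_i \tag{13}
$$
provides them with error $O(\eta_k)$. Take all $\theta_i=1$. The nets $\mathcal U_l$ are finite and disjoint, so for small $\eta_k$ the measured delayed input identifies $\kappa_i(t)$. The remainder of the proof is unchanged. ∎

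### 3.2 Partial-state coupling

Choose coordinates $x=(x^o,x^u)$ in which $x^o$ is governed by an observable triple $(A_o,B_o,C_o)$ and $x^u$ is unobservable. We apply the protocol of Section 3.1 to $(A_o,B_o,C_o)$, with one change. In (8), the agent simulates the full model $(A,B)$ from the initial states $(e_q,0)$, where the $e_q$ are the standard basis vectors for $x^o$.

**Theorem 2.** *Consider the MAS (1), (2) and a delay class $\mathcal D$.*

1. *The exact Problem 1 is solvable if and only if $(C,A)$ is detectable and $(A,B)$ is $\mathcal D$-stabilizable.*
2. *If $\mathcal D$ is order-preserving, the robust Problem 1 is solvable if and only if $(C,A)$ is detectable and $(A,B)$ is robustly $\mathcal D$-stabilizable.*
3. *Under the conditions of part 1 and with exact measurements, one protocol without labels, identical for all agents, gives $(\tilde x_i,u_i)\to0$ for every rooted graph, initial state and choice of delays in $\mathcal D$. Uniformity is not asserted in this part.*

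*Proof.* For necessity, take $N=1$ and $x_r=0$. Output feedback is a special case of state feedback. An unobservable initial state $x_0$ produces the same commands as the zero initial state. Hence $e^{At}x_0\to0$, which is detectability.

For sufficiency, first suppose $B_o=0$. Then $A_o$ is Hurwitz by $\mathcal D$-stabilizability, and $A$ is Hurwitz by detectability. Zero input suffices.

If $B_o\ne0$, Lemma 1 applies to $(C_o,A_o)$. The proof of Lemma 2 then applies to $\tilde x_i^o$, using the observable rows of $X$ in Step 5. The choice (12) makes $\tilde x_i^o$ and $u_i$ decay uniformly. So does $\tilde x_i^u$, because it is the state of a Hurwitz system driven by $\tilde x_i^o$ and the delayed input. This proves parts 1 and 2.

For part 3, the agents derive labels from their measurements. Enumerate all questions of the form "does a given component of $\bar\zeta_i(s)$ exceed $s'$?", with rational $s\ge0$ and rational $s'$. At time $t_k$, each agent answers the first $\lfloor\log_2k\rfloor$ questions, answering no when $s>t_k$. Its label for epoch $k$ is one plus the resulting binary number.

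Fix a run. Call two agents equivalent if their measurements agree for all time. Equivalent agents issue the same commands. By Lemma 1, they also have the same $z_i$ and, almost everywhere, the same $w_i$, both taken in the observable coordinates. For all large $k$, two agents share a label exactly when they are equivalent.

In Stage 2 of such an epoch, one whole class $E$ sends at a time, and (6) becomes $w_i=(\sum_{j\in E}\bar\ell_{ij})\sigma b$. This sum therefore depends only on the class of $i$. If $\Pi$ is the matrix of class indicator vectors, we obtain $\bar L\Pi=\Pi L'$ for some matrix $L'$.

The matrix $L'$ is invertible, has nonpositive off-diagonal entries, and has row sums in $\{0,1\}$. It is thus the expanded Laplacian of a rooted graph. Since $z_i$ is constant on classes and $\bar L^{-1}\Pi=\Pi(L')^{-1}$, the state $\tilde x_i^o$ is also constant on classes.

Consequently, a set of class representatives evolves as a network with matrix $L'$ and distinct labels. All its late epochs are admissible, and (9) gives convergence. The remaining agents have the same observable states and commands as their representatives, so they converge as well. ∎

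**Remark 2.** The single-agent condition is optimal for each individual graph, even against centralized state feedback. One agent can emulate a centralized controller by simulating the other agents with fixed initial states and delays.

**Corollary 1.** *Let $(A,B)$ be stabilizable and $(C,A)$ detectable. Suppose that no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\sqrt{-1}$, which can be arranged by the choice of sampling period. Then, for every $\bar\tau$, the robust Problem 1 is solvable for the class of constant delays in $[0,\bar\tau]$.*

*Proof.* By Theorem 2, it suffices to prove robust $\mathcal D$-stabilizability. We may assume $B\ne0$. Put $\Gamma=\int_0^1e^{As}B\,ds$. The eigenvalue condition preserves stabilizability under sampling [21], so some matrix $G$ makes $e^A+\Gamma G$ Schur stable.

For a constant delay, $x(l+1+\tau)=e^Ax(l+\tau)+\Gamma u[l]$, and
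$$
x(l+\tau)=e^{A\tau}x(l)+\int_{-\tau}^0e^{-As}Bu(l+s)\,ds .
$$
Let $u[l]$ be $G$ times this expression, evaluated at an estimate $\hat\tau\in[0,\bar\tau]$. The closed-loop matrix for $(x(l),u[l-1],\dots,u[l-D])$ is continuous in $(\tau,\hat\tau)$ and Schur stable when $\hat\tau=\tau$. By compactness, these systems are uniformly exponentially stable for $|\hat\tau-\tau|\le\delta$, for some $\delta>0$.

To obtain such an estimate, first hold $u^\circ$ for $D+1$ periods. Then
$$
x(D+1)-x(0)-A\int_0^{D+1}x=(D+1-\tau)b .
$$
A sufficiently small multiple of $e^{-t}$ serves as $\eta_0$. ∎

## 4 An Example in Which the Network Matters

Consider the scalar agent $A=p>0$, $B=C=1$. For $0<h\le1/2$, let $\mathcal D_h$ consist of all measurable delays with values in $[0,h]$. During the first $h$ time units of each period, the actuator may then alternate between the old and the new command.

**Theorem 3.** *For all sufficiently large $p$, the following statements hold.*

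1. *If $h<e^{-p}/(2p)$, one agent is robustly $\mathcal D_h$-stabilizable.*
2. *If $h\ge\exp(-e^p/(200p))$, there is a rooted graph with the following property. For every protocol, every continuous $\eta(t)>0$, and every initial state with all $\tilde x_i(0)\ne0$, some permitted delays and noises make the tracking errors unbounded. The protocol and $\eta$ may depend on the graph. At each tick, every agent may also receive all the information that its in-neighbors had at the previous tick.*
3. *If $h\le\exp(-11p^2e^p)$, the robust Problem 1 is solvable.*

Thus the robust scale-free margin $h^*$ satisfies $\ln\ln(1/h^*)=p+O(\ln p)$. By Theorem 1, the whole range in part 1 becomes available to the network if the measurements are exact, the delays are order-preserving, or the delayed input is measured. Part 2 does not cover instantaneous continuous-time communication.

For the proof, put
$$
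\alpha=e^p,\qquad g=\tfrac12(1+e^{-ph}),\qquad \mu=\tanh(ph/2),
$$
$$
\xi_i[l]=p\tilde x_i(l)+u_i[l-1],\qquad v_i[l]=gu_i[l-1],\qquad c_i[l]=v_i[l+1]-v_i[l].
$$
If the old command is active on the set $l+E$, where $E\subset[0,h)$, integration of (1) gives
$$
\xi_i[l+1]=\alpha\Big(\xi_i[l]+\big(1-{\textstyle\int_E}\,pe^{-ps}ds\big)\big(u_i[l]-u_i[l-1]\big)\Big).
$$
The factor containing $E$ ranges over $[e^{-ph},1]$. Therefore
$$
\xi_i[l+1]=\alpha\big(\xi_i[l]+c_i[l]+f_i[l]\big),\qquad f_i[l]=\mu\,\omega_i[l]\,c_i[l], \tag{14}
$$
where $\omega_i[l]\in[-1,1]$ is determined by the delay.

### 4.1 One agent

*Proof of Theorem 3, part 1.* For later use, consider the recursion $\xi^+=\Lambda(\xi+c+f)$, $v^+=v+c$ with any $\Lambda\ge2$. Apply the deadbeat law
$$
c=\frac{v-\Lambda\hat\xi}{\Lambda-1}=\frac{v-\Lambda\xi}{\Lambda-1}+\chi,\qquad |\chi|\le2|\hat\xi-\xi|, \tag{15}
$$
where $\hat\xi$ is an estimate of $\xi$. Then
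$$
v^+=\frac{\Lambda}{\Lambda-1}(v-\xi)+\chi,\qquad v^+-\xi^+=-(\Lambda-1)\chi-\Lambda f .
$$
For $l\ge1$, it follows that
$$
|v[l+1]|\le|\chi[l]|+\Lambda|\chi[l-1]|+2\Lambda|f[l-1]|,\qquad |f[l]|\le\mu\big(|v[l+1]|+|v[l]|\big). \tag{16}
$$
Take $\Lambda=\alpha$. Since $\mu\le ph/2$, the hypothesis gives $4\alpha\mu<1$. With $\eta_0(t)=e^{-t}$, the error $\chi$ decays exponentially. By (16), so does $v$, uniformly in the delays and noises. The same then holds for $\xi$, $u$ and $x$. ∎

### 4.2 A network that cannot be synchronized

Call a node *tree-like to depth $r$* if all walks of length at most $r$ that start there and follow edges backwards have distinct endpoints.

**Lemma 3.** *For every large $d$ and every $r$, there is a graph with all in-degrees equal to $d$ and the following property. Given any numbers $c_j$, call node $i$ masked if it is tree-like to depth $r$ and there is a backward walk $i=i_0,i_1,\dots,i_r$ with $|c_{i_q}|\ge|c_i|$ for all $q$. Then at most $\beta N$ nodes are unmasked, where $\beta=9\ln d/d$.*

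*Proof.* Let each node independently choose $d$ distinct in-neighbors uniformly among the other nodes. Put $s=\lceil4N\ln d/d\rceil$. The probability that some two disjoint sets of size $s$ have no edge from the second to the first is at most
$$
\binom Ns^2(1-s/N)^{ds}\le d^{2s}d^{-4s},
$$
which tends to zero as $N\to\infty$. A given node fails to be tree-like with probability $O(1/N)$. For large $N$, there is therefore a graph with no such pair of sets and with at most $\sqrt N$ nodes that are not tree-like.

The unmasked tree-like nodes contain no directed cycle. Indeed, a node that minimizes $|c_j|$ on such a cycle would be masked. If there were $2s$ of these nodes, the first $s$ and the last $s$ in a topological order would form a forbidden pair. Hence at most $2s+\sqrt N\le\beta N$ nodes are unmasked. ∎

*Proof of Theorem 3, part 2.* It suffices to take $h=\exp(-\alpha/(200p))$. Put $d=\lfloor\alpha/16\rfloor-1$. For large $p$, we have $\mu\ge h$ and $\beta\le153p/\alpha$, so that
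$$
4\mu^\beta>1. \tag{17}
$$
Choose $r$ with $8(r+1)\mu^{-1/2}\le2^r$. Take the graph of Lemma 3, with unit weights and every node a root. Then $\bar\ell_{ii}=d+1$.

**Step 1: averaged inputs.** Consider the system in which agent $i$ receives the constant input
$$
\tfrac12(1+\omega_i[l])u_i[l]+\tfrac12(1-\omega_i[l])u_i[l-1] \tag{18}
$$
on $[l,l+h)$, and the input $u_i[l]$ for the rest of the period. This system satisfies (14).

Fix a countable dense list of continuous functions on $[0,1]$. On each period $(l,l+1]$, give agent $i$ the first function in the list that approximates $z_i$ within half the minimum of $\eta$ on $[l,l+1]$. At each tick the agent's information then takes countably many values. Its commands are therefore measurable functions of the $\omega_j[l]$, whatever the protocol is.

Every run of this system can be reproduced by permitted delays and noises. Divide $[l,l+h)$ into short intervals. On each of them, apply the old command on a subinterval that carries the fraction $(1-\omega_i[l])/2$ of $\int e^{-pt}dt$, and the new command on the rest. The true and averaged states agree at the endpoints of these intervals and on $[l+h,l+1]$. Elsewhere they are as close as we wish. The noise can thus make the measurements identical.

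We now take the $\omega_i[l]$ independent and uniform on $[-1,1]$. Let $\mathbb E_l$ denote expectation conditional on all draws before period $l$. These draws determine every $\xi_j[l]$ and $c_j[l]$.

**Step 2: an invisible direction.** Suppose that $i$ is masked for the numbers $c_j[l]$, and that $c_i[l]\ne0$. Define $\phi_{i_q}=(d+1)^q$ on its walk, and $\phi_j=0$ elsewhere. Because $i$ is tree-like,
$$
(\bar L\phi)_j=0\quad\text{for every }j\text{ at backward distance at most }r-1\text{ from }i. \tag{19}
$$
Replace the vector $f[l]$ by $f[l]+\lambda\phi$, keeping it within its range and keeping all other draws fixed. By (18), the inputs change by $\lambda\phi/(2\mu g)$ on $[l,l+h)$.

We claim that the information of node $j$ at tick $l+q$ is unchanged whenever its distance from $i$ is at most $r-q$. This is clear for $q=0$. Assume it for $q$, and let $j$ have distance at most $r-q-1$. Then $j$ and its in-neighbors have unchanged information and commands through tick $l+q$. By (5) and (19), $z_j$ is unchanged through time $l+q+1$. This proves the claim.

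In particular, the commands of agent $i$ are unchanged through tick $l+r$. Hence $\xi_i[l+r]$ changes by exactly $\alpha^r\lambda$.

The vector $(f_{i_0}[l],\dots,f_{i_r}[l])$ is conditionally uniform on a box. Given the line parallel to $\phi$ on which it lies, it is uniform on a chord. The length of this chord, measured in $\lambda$, is at least
$$
2\mu|c_i[l]|\,(d+1)^{-r}\min_q\big(1-|\omega_{i_q}[l]|\big).
$$
The mean of $|y|^{-1/2}$ over an interval of length $J$ is at most $2\sqrt2\,J^{-1/2}$. Also, $\mathbb E(1-|\omega|)^{-1/2}=2$ and $(d+1)/\alpha\le1/16$. We obtain
$$
\mathbb E_l|\xi_i[l+r]|^{-1/2}\le4(r+1)\,4^{-r}\big(\mu|c_i[l]|\big)^{-1/2}. \tag{20}
$$

**Step 3: divergence.** Write $V_i[l]=|\xi_i[l]|^{-1/2}$. There are three cases.

- If $|c_i[l]|\le|\xi_i[l]|/4$, then (14) gives $|\xi_i[l+1]|\ge\alpha|\xi_i[l]|/2$. Hence $V_i[l+1]\le V_i[l]/2$.
- If $|c_i[l]|>|\xi_i[l]|/4$ and $i$ is masked, then (20) and the choice of $r$ give $\mathbb E_lV_i[l+r]\le2^{-r}V_i[l]$.
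- In the remaining case, $\xi_i[l+1]$ is conditionally uniform on an interval of length $2\alpha\mu|c_i[l]|$. For $\alpha\ge64$, this gives $\mathbb E_lV_i[l+1]\le\frac12\mu^{-1/2}V_i[l]$.

For each agent, define stopping times $0=l_0<l_1<\cdots$ by advancing $r$ periods in the second case and one period otherwise. Let $m_q$ count the occurrences of the third case among $l_0,\dots,l_{q-1}$. Then $2^{l_q}\mu^{m_q/2}V_i[l_q]$ is a nonnegative supermartingale, so it is almost surely bounded. Almost surely, there is therefore a constant $c_2>0$ such that
$$
|\xi_i[l_q]|\ge c_2\,4^{l_q}\mu^{m_q}\qquad\text{for all }i\text{ and }q.
$$
For any integer $T'$, Lemma 3 shows that some agent is unmasked in at most $\beta T'$ of the first $T'$ periods. That agent has a stopping time in $(T'-r,T']$, at which
$$
|\xi_i|\ge c_24^{-r}(4\mu^\beta)^{T'} .
$$
By (17), the $\xi_i$ are unbounded. Finally, $\dot{\tilde x}_i(t)=e^{p(t-l)}\xi_i[l]$ on $(l-\frac12,l)$, so the tracking errors are unbounded too. ∎

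### 4.3 A scale-free protocol for small delays

*Proof of Theorem 3, part 3.* We keep Stages 1 to 3, using the receiver (13). Commands are then zero until $s_k$. It suffices to construct a new control stage for which (9) holds, since (12) then applies as before. Put
$$
K=\lceil9\alpha\rceil,\qquad K'=\lceil p\rceil K,\qquad \Lambda=\alpha^{K+K'} .
$$
For large $p$, we have $\Lambda\le\exp(10p^2\alpha)$, and
$$
\Lambda(3/K)^{K'}\le(e/3)^{pK}\le\tfrac12,\qquad 10\Lambda\mu<1. \tag{21}
$$

**Step 1: colouring.** Let $\hat P$ be the matrix of recorded edge weights, with each nonzero row normalized to sum one. We colour the strongly connected components with $K$ colours, starting upstream.

For a component $E$, the Perron–Frobenius theorem gives a positive row vector $\pi$ with $\pi\hat P_{EE}\le\pi$. With the upstream colours fixed, choose the colouring of $E$ that minimizes the sum of $\pi_i\hat P_{ij}$ over all equally coloured pairs with $i\in E$. Ties are broken by a fixed rule.

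The terms that can involve a given $i\in E$ have total weight at most $2\pi_i$, divided among its $K$ possible colours. By minimality, its actual colour accounts for at most $2\pi_i/K$. Thus at most $2/K$ of row $i$ of $\hat P$ lies in the colour of $i$.

Each agent can compute its colour from the records of its ancestors. Put $P_{ij}=a_{ij}/\bar\ell_{ii}$ for equally coloured pairs, and $P_{ij}=0$ otherwise. For sufficiently accurate records, $a_{ij}/\bar\ell_{ii}\le\frac32\hat P_{ij}$, and hence $\|P\|_\infty\le3/K$.

**Step 2: the ideal control stage.** Assume for now that initial states, weights, measurements and messages are exact. A cycle consists of $K$ action periods followed by $K'$ message periods. Each agent changes its command once per cycle, in the action period of its colour. At its successive action times, its state obeys the recursion of Section 4.1 with the present $\Lambda$.

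In the second half of each period no delay is active, so (13) gives agent $i$ the value $(\bar Lu[l])_i$. Together with $z_i$, this determines the $i$th components of $\bar L\xi$ and $\bar Lc$. By (14), it therefore determines that of $\bar Lf$.

Now index by cycles, and let $f[l]$ collect the actuation errors of all agents in cycle $l$. Only one colour acts at a time. After dividing by $\bar\ell_{ii}$, agent $i$ thus knows the $i$th component of
$$
\psi[l]=(I-P)f[l].
$$
In every message period, the agents perform one step of the iteration $\hat f[l]\leftarrow\psi[l]+P\hat f[l]$, started from zero, for the current cycle and for every earlier one. By the time they act in cycle $l$, the estimate $\hat f[l-q]$ has undergone $qK'$ steps. Its error is at most $(3/K)^{qK'}\|f[l-q]\|_\infty$.

Each agent applies (15) with
$$
\hat\xi_i[l]=\Lambda^l\xi_i[0]+\sum_{q=1}^l\Lambda^q\big(c_i[l-q]+\hat f_i[l-q]\big).
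$$
By (21),
$$
\|\chi[l]\|_\infty\le2\sum_{q=1}^l2^{-q}\|f[l-q]\|_\infty .
$$
Substitution in (16) bounds $\|v[l+1]\|_\infty$ by a weighted sum of earlier values. The weights decay exponentially and have total at most $2\mu(2+4\Lambda)\le10\Lambda\mu<1$. Consequently,
$$
|\tilde x_i(s_k+t)|+|u_i(s_k+t)|\le\gamma(t)\max_j|\tilde x_j(s_k)|,
$$
where $\gamma$ decays exponentially and does not depend on the graph. Choose $T$ as in (10), stop at time $s_k+T$, and finish with $D$ zero commands.

**Step 3: implementation.** On this finite horizon, all ideal quantities have bounds known in advance for admissible epochs. Round the messages to a finite set, indexed by $q_j\in\{0,\dots,Q'\}$. In a message period, agent $j$ adds $\sigma_jq_j$ to its command, where
$$
\sigma_1=\sigma/Q',\qquad \sigma_{j+1}=\sigma_j/(4k^3Q').
$$
By subtracting its reading from the last action period, agent $i$ obtains $\sum_j\bar\ell_{ij}\sigma_jq_j$. Suppose two message tuples first differ, among the indices with $\bar\ell_{ij}\ne0$, at $j$. Their sums then differ by at least
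$$
\sigma_j/k-k^2Q'\sigma_{j+1}\ge\sigma_k/(2k).
$$
For small $\eta_k$, the readings and the unrounded estimates $\hat\ell_{ij}$ are therefore accurate enough to decode all in-neighbors in one period.

For fixed delays, the ideal scheme is a finite linear recursion whose coefficients are bounded uniformly over admissible epochs. The implemented scheme differs from it only through the initial-state error, the rounding, the errors in the weights, the measurement noise, and inputs of size at most $\sigma$. We first choose $\sigma$ and the rounding meshes, and then $\eta_k$, to make their combined effect as small as required. This gives (9), and (12) completes the proof. ∎
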